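# The Limits of Adaptive Configuration in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for decentralized federated learning (DFL) keep the basic training rule, local SGD followed by a convex combination of models, and handle heterogeneity by adapting the local updating frequencies and the topology. We determine the worst-case number of rounds that the best such method needs to reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$. We consider $L$-smooth nonconvex objectives in unrestricted dimension, with initial gap $\Delta$, heterogeneity $\zeta$, fixed positive gradient noise, learning rates at most $1/L$, and small $\epsilon$. Under smoothness alone the answer is $\Theta(L\Delta\zeta/\epsilon^3)$, so even a coordinator that knows all the objectives gains only a constant factor over FedAvg. If the Hessians are $Q$-Lipschitz with $Q\ge L^2/\zeta$, the answer for $N$ workers is $\Theta(\Delta\zeta\sqrt{NQ}/\epsilon^{5/2})$. It is attained by swapping models with one peer per round. With a constant learning rate, this speedup is impossible for symmetric mixing matrices whose absolute spectral gap is bounded away from zero, including the complete graph: they need $\Omega(\epsilon^{-3})$ rounds however they are adapted.

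## I. Introduction

In federated learning, workers train a shared model without pooling their data [2]. DFL replaces the parameter server by exchanges between peers [3]. Two difficulties shape its design. 1) *System heterogeneity:* workers and links run at different speeds, so synchronization wastes time. 2) *Statistical heterogeneity:* the local objectives differ, so a long run of local updates pulls a model away from the common goal.

A popular response is *adaptive configuration*. A coordinator watches the training and changes the number of local updates [4], the topology [5], or both. FedHP, by Liao *et al.* [1], gives each worker its own updating frequency and favors links between workers whose models are far apart. Its convergence bound, like the general bound of Koloskova *et al.* [6], contains a heterogeneity term that costs order $\epsilon^{-3}$ rounds. Both bounds are best on the complete graph.

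This leaves two questions. How much can the best joint choice of frequencies and topology achieve? Is a sparse topology only a cheaper substitute for the complete graph? Lower bounds for a fixed algorithm do not cover an adaptive coordinator. General oracle lower bounds cannot settle the questions either, because methods that change the training rule need only $O(\epsilon^{-2})$ rounds [7], [20].

We answer both questions for the whole class of configuration methods with learning rates at most $1/L$, in unrestricted dimension. Below, $\sigma^2>0$ bounds the gradient variance and $\epsilon$ is small. Sec. V gives the explicit ranges.

- We prove a lower bound against every coordinator, even one that knows the objectives and sees all models. Under smoothness alone, the optimal number of rounds is $\Theta(\min\{L\Delta\zeta/\epsilon^3,\ L\Delta\sigma^2/(N\epsilon^4)\})$. A static configuration attains it.
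- Suppose that the Hessians are $Q$-Lipschitz with $Q\zeta\ge L^2$, and that the workers' gradient deviations span at most $r$ dimensions at each point. (One can always take $r=N-1$.) Then the optimal number of rounds is
$$\Theta\Big(\frac{\Delta\zeta}{\epsilon^3}\min\big\{L,\sqrt{rQ\epsilon}\big\}\Big).$$
The second branch is attained by relaying models forward and backward around a random ring.
- In the same setting, with $N$ fixed and a constant or sufficiently small learning rate, symmetric mixing matrices with a uniform absolute spectral gap need $\Omega(\epsilon^{-3})$ rounds. So do the mixing weights of FedHP. Model swaps on any connected network need only $O(\epsilon^{-5/2})$ rounds.

Sec. II defines the problem. Sec. III proves the lower bounds, and Sec. IV presents and analyzes the relay algorithm. Sec. V combines the two. Sec. VI reviews earlier work and Sec. VII concludes.

## II. Preliminaries and Problem Formulation

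### A. Network Model

There are $N\ge2$ workers. Worker $i$ has an objective $f_i:\mathbb R^d\to\mathbb R$ and stores one model $x_i$, initially $0$. The global objective is $f=\frac1N\sum_if_i$. A coordinator configures each round and, unless stated otherwise, may link any two workers. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

### B. Model Training Process

In round $h$, the coordinator gives worker $i$ a frequency $\tau_i^h\in\{0,1,2,\dots\}$ and a learning rate $\eta_i^h\in(0,1/L]$. The worker repeats
$$x_i\leftarrow x_i-\eta_i^h\nabla F_i(x_i;\xi)$$
$\tau_i^h$ times, with a fresh independent mini-batch $\xi$ each time. The coordinator then picks a nonnegative matrix $W^h$ whose rows sum to one, and all workers simultaneously set
$$x_i\leftarrow\sum_jW^h_{ij}x_j .$$
The output after $H$ rounds is the average model $\bar x$. FedAvg [2], decentralized local SGD [6], sequential federated learning [8] and FedHP [1] have this form. Control variates, momentum and growing mini-batches are outside it.

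### C. Problem Formulation

The coordinator may be randomized. It may know the objectives and the entire past, but not future samples. The total number of local updates is at most a finite budget $K$, which may depend in any way on the parameters below but not on $d$.

We write $H^*$ for the least $H$ such that some coordinator, with some budget, guarantees
$$\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2\tag{1}$$
on every instance, in every dimension, that satisfies the stated assumptions.

## III. Convergence Analysis: Lower Bounds

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Gradient noise).** $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For every $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$, and the vectors $\nabla f_i(x)-\nabla f(x)$ span at most $r$ dimensions, where $1\le r\le N-1$.

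The rank condition is vacuous for $r=N-1$. It also holds when the workers' data are different mixtures of the same $r+1$ class distributions.

**Assumption 4 (Lipschitz Hessian).** Each $\nabla^2f_i$ is $Q$-Lipschitz in operator norm. We write $Q=\infty$ when this is not assumed.

### A. A Hard Instance

We build a long, gently sloping channel. The local objectives push models sideways out of it, and in periodically repeated stretches a model outside the channel slides backward. We first work in normalized units.

Fix a smooth $8$-periodic function $\psi\ge0$ with $\psi'=1$ on $[0,4]$. We call the intervals $[8j,8j+4]$ *barriers*. Let $B\ge4$ bound $\psi$ and $|\psi'|$, and put $\lambda=200B$. The parameters of the instance are integers $2\le n\le r+1$ and $J\ge1$, a slope $0<\nu\le1/2$, and a speed $Z\ge32\lambda$. Let $X$ be smooth, with $X(0)=0$ and $0\le X'\le1$, such that $X'=1$ on $(-\infty,8J]$ and $X'=0$ on $[8J+1,\infty)$. The shape of the transition is fixed.

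Write $x=(u,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^{K^2}$ and $w=(y,z)$. Define
$$\Phi=\frac{\|w\|^2}{1+\|w\|^2},\qquad \hat f=-\nu X(u)+\frac\lambda2\|w\|^2+100\,\psi(u)\Phi,$$
$$v_0=Ze^{-\psi(u)/Z},\qquad p_k=Zy_k+(v_0-Z)\tanh y_k\quad(1\le k\le n).$$
Note that $\Phi\ge\frac12\min\{\|w\|^2,1\}$ and $Z/2\le Z-B\le v_0\le Z$.

Divide the workers as evenly as possible into $n$ types. If worker $i$ has type $k$, and $N_k$ workers have that type, set
$$\hat f_i=\hat f-\gamma_i\Big(p_k-\frac1n\sum_jp_j\Big),\qquad \gamma_i=\frac{\lfloor N/n\rfloor}{N_k}\in[\tfrac12,1].$$
The $\hat f_i$ average to $\hat f$. Their gradient deviations have norm at most $3Z$ and span at most $n-1$ dimensions. Their second and third derivatives are bounded in operator norm by an absolute constant $C_1$, which we take to be at least $8\lambda$. Also, $\hat f(0)-\inf\hat f\le9\nu J$.

For $u\le8J$ we have $|\partial_u\hat f|\ge\nu-100B\|w\|$ and $\|\nabla_w\hat f\|\ge\lambda\|w\|$. Hence
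$$\|\nabla\hat f\|^2\ge\nu^2/2\qquad\text{whenever }u\le8J.\tag{2}$$

The gradient noise is $\xi=\pm\hat\sigma e_j$, with a uniform sign and a uniform coordinate $j$ of $z$. Let $\mathcal E$ be the event that no coordinate is drawn twice. There are at most $K$ draws, so $\Pr(\mathcal E)\ge1/2$.

**One local update.** Put $t_j=\tanh y_j$ and $v_j=v_0+(Z-v_0)t_j^2\in[v_0,Z]$ for $1\le j\le n$. Let $v=(v_1,\dots,v_n)$, and let a bar denote the average over these $j$. A step of size $\eta\le1/C_1$ at a worker of type $k$ is
$$\begin{aligned}
u^+&=u+\eta\big[\nu X'-100\psi'\Phi-\gamma_i\psi'\,(v_0/Z)(t_k-\bar t)\big],\\
y^+&=(1-\eta\lambda')y+\delta,\qquad \delta=\eta\gamma_i(v_ke_k-v/n),\\
z^+&=(1-\eta\lambda')z-\eta\xi,
\end{aligned}\tag{3}$$
where $\lambda'=\lambda+200\psi/(1+\|w\|^2)^2\in[\lambda,2\lambda]$. We have $\|\delta\|_\infty\le Z\eta$, $\|\delta\|_1\le2Z\eta$ and $\delta_k\ge Z\eta/8$. Therefore, throughout training,
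$$\|y\|_1\le\frac{2Z}\lambda,\qquad|u^+-u|\le\lambda\eta\le\frac18,\qquad y_k^+-y_k\ge\frac{Z\eta}{16}\ \text{ if }y_k\le1.\tag{4}$$
The first bound holds because both local updates and mixing preserve it.

**Scaling.** Set $f_i(x)=G\ell\,\hat f_i(x/\ell)$, where
$$G=\frac{3\epsilon}\nu,\quad \ell=\max\Big\{\frac{C_1G}L,\sqrt{\frac{C_1G}Q}\Big\},\quad Z=\frac\zeta{3G},\quad\hat\sigma=\frac\sigma G,\quad J=\Big\lfloor\frac\Delta{27\epsilon\ell}\Big\rfloor.\tag{5}$$
Assumptions 1–4 then hold. A learning rate $\eta\le1/L$ becomes the normalized rate $\eta G/\ell\le\eta L/C_1\le1/C_1$. By (2), if all models have $u\le8J$ on $\mathcal E$, then $\mathbb E\|\nabla f(\bar x)\|^2\ge9\epsilon^2/4$ and (1) fails.

**Lemma 1.** Let $\chi(y)$ be either $\log\cosh y$ or $\log\cosh(\min\{y,0\})$, and put $s=\min\{Z\eta,1\}$. Each step (3) satisfies
$$\sum_j\big[\chi(y_j^+)-\chi(y_j)\big]\le\sum_j\chi'(y_j)\delta_j+5Z\eta s .$$

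*Proof.* Let $\tilde y_j=(1-\eta\lambda')y_j$. Then $\chi(\tilde y_j)\le\chi(y_j)$. Since $\eta\lambda'\le1/2$ and $\cosh^2(y/2)\ge|y|$,
$$|\chi'(\tilde y_j)-\chi'(y_j)|\le2\lambda\eta\le s/2.\tag{6}$$
Because $\chi'$ is $1$-Lipschitz and bounded by $1$, we also have $\chi(\tilde y_j+\delta_j)\le\chi(\tilde y_j)+\chi'(\tilde y_j)\delta_j+2s|\delta_j|$. Sum over $j$ and use $\|\delta\|_1\le2Z\eta$. ∎

### B. Arbitrary Configurations

**Theorem 1.** Under Assumptions 1–4, with $Q=\infty$ allowed, let $2\le n\le r+1$ and define
$$\Lambda_n=\min\{L,\sqrt{nQ\epsilon}\},\qquad\zeta_n=\min\Big\{\zeta,\frac{\sigma^2}{n^4N\epsilon}\Big\}.$$
There is an absolute constant $C_0$ such that, if $\zeta_n\ge C_0n\epsilon$ and $\Delta\Lambda_n\ge C_0n\epsilon^2$, then
$$H^*\ge c\,\Delta\Lambda_n\zeta_n/\epsilon^3 .$$

*Proof.* Take $\nu=1/n$ in (5). The hypotheses give $Z\ge32\lambda$ and $J\ge1$. Divide the rounds into phases of length
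$$R=\big\lfloor c\min\{Z/\nu^2,\ \nu\hat\sigma^2/N\}\big\rfloor\ge1 .$$
We prove the following claim on $\mathcal E$: if all models have $u\le8j$ at the start of a phase, then all have $u\le8j+3$ throughout it. The claim shows that (1) fails for $H\le JR$. Since $J\ge c\Delta\Lambda_n/(n\epsilon^2)$ and $R\ge cn\zeta_n/\epsilon$, the theorem follows. By shifting $u$, we may take $j=0$.

*Step 1: a convex potential.* Let
$$P=u+\frac2Z\sum_j\log\cosh(\min\{y_j,0\}).$$
For a step that starts in a barrier, (3) and Lemma 1 give
$$\frac{P^+-P}\eta\le\nu-100\Phi+10s+\gamma_i(q_k-\bar q),\qquad q_j=\frac{2v_j\min\{t_j,0\}-v_0t_j}Z .$$
For either sign of $t_j$, we have $-2|t_j|\le q_j\le-|t_j|/2$. In particular, $0\le-\bar q\le2\min\{1,\|y\|/\sqrt n\}\le\nu+4\Phi$. Thus
$$(P^+-P)/\eta\le2\nu+10s-96\Phi-|t_k|/4.\tag{7}$$

*Step 2: few steps can make progress.* Fix one worker and one round, so that $\eta$ is fixed. Put $b=3\nu+10s<12$. Call a step *critical* if it starts with $|y_k|<\min\{1,8b\}$.

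By (4), each critical step raises $y_k$ by at least $Z\eta/16$. Once $y_k\ge\min\{1,8b\}$, this stays true for the rest of the round, because $\delta_k\ge\eta\lambda'$. So there are at most $1+256b/(Z\eta)$ critical steps. There are two cases.

- If $Z\eta\le\nu$, then $b\le13\nu$, and the sum of $\eta b$ over the critical steps is at most $C\nu^2/Z$.
- If $Z\eta>\nu$, then $b\le13Z\eta$, and there are at most $C$ critical steps. We *mark* these steps and the coordinates of $z$ that they draw.

Marks are erased at the start of each phase. By the choice of $R$, at most $CNR\le\nu\hat\sigma^2/(144\lambda^2)$ coordinates are marked at any time.

*Step 3: charging large steps for their noise.* For a model $x$, define
$$m(x)=\frac{12}{\hat\sigma}\sum_{j\text{ marked}}|z_j| .$$
On $\mathcal E$, each coordinate of $z$ has the same sign in all models where it is nonzero. Hence $m$ is linear under mixing. A local update gives $m^+=(1-\eta\lambda')m+12\eta\mathbf 1_{\text{marked}}$, so $0\le m\le12/\lambda$. By Cauchy–Schwarz and the bound on the number of marks,
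$$\lambda'm\le\min\{24,\ 2\sqrt\nu\,\|z\|\}\le\nu+48\Phi .$$
Let $V=P-m$. Together with (7), this shows that every step starting in a barrier satisfies
$$(V^+-V)/\eta\le b-48\Phi-|t_k|/4-12\cdot\mathbf 1_{\text{marked}}.\tag{8}$$
The right side is negative for a marked step. It is nonpositive for a noncritical step: either $|y_k|\ge1$ and $48\Phi\ge24$, or $8b\le|y_k|<1$ and $|t_k|\ge|y_k|/2\ge4b$. An unmarked critical step raises $V$ by at most $\eta b$.

*Step 4: crossing the barrier.* By (4) and the bound on $m$, we have $|V-u|\le1/8$. So all models have $V\le1$ when the phase starts, and a step from $u<0$ ends with $V\le1$. A step from $u\ge0$ with $V\le2$ starts in the barrier, where (8) applies. Mixing cannot raise the largest value of $V$, since $P$ is convex and $m$ is linear.

By induction, $\max\{1,\max_iV(x_i)\}$ grows by at most $C\nu^2/Z$ per round, and so stays at most $2$ for $R$ rounds. Hence $u\le3$, as claimed. ∎

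### C. Topologies with a Spectral Gap

For $0<\alpha\le1$, call a matrix $W$ *$\alpha$-averaging* if it is doubly stochastic and
$$\alpha\|Wa-a\|^2\le\|a\|^2-\|Wa\|^2\qquad\text{for all }a\in\mathbb R^N.\tag{9}$$

**Remark 1.** The usual mixing matrices are averaging.

- If $W$ is symmetric and stochastic with all eigenvalues at least $-\rho$, where $0\le\rho<1$, then diagonalization gives (9) with $\alpha=(1-\rho)/2$. This covers the spectral gap assumption of [1], [3]. Uniform averaging on the complete graph has $\alpha=1$.
- If $W$ is doubly stochastic with diagonal entries at least $\alpha$, then (9) follows by writing $W=\alpha I+(1-\alpha)W'$ and using $\|W'\|\le1$. The weights of FedHP satisfy this with $\alpha=1/N$ on every graph.

**Theorem 2.** Under Assumptions 1–4, suppose that $Q\zeta\ge L^2$, $\epsilon^2\le c\alpha\zeta^2/N$ and $L\Delta\ge C\zeta\epsilon$. Consider a coordinator that uses only $\alpha$-averaging matrices. Suppose also that

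(a) all its learning rates are at most $\epsilon/(L\zeta)$; or

(b) it uses a single learning rate throughout, and $\sigma^2\ge72N^2\zeta\epsilon$.

If the coordinator guarantees (1), then $H\ge c\,\alpha L\Delta\zeta/(N\epsilon^3)$.

*Proof.* Use the instance with $n=2$ and $Z=32\lambda$, so that (5) gives $\nu=9Z\epsilon/\zeta\le1/2$. Make one change: let $w=y$, and after scaling add $\frac L4\|z\|^2$ to each $f_i$. The noise remains $\pm\sigma e_j$ in the $z$ block, and now has no effect on $(u,y)$. Assumptions 1–4 and (2) still hold. Since $Q\zeta\ge L^2$, we have $\ell\le C\zeta/L$ and $J\ge cL\Delta/(\zeta\epsilon)$.

*Case (a).* The normalized rates satisfy $Z\eta\le\nu$. It suffices to prove the claim of Theorem 1 for phases of length $R=\lfloor c\alpha/(N\nu^2)\rfloor\ge1$. Again take $j=0$. Define
$$P=u+\frac1Z\sum_{j=1}^2\log\cosh y_j,\qquad P_k=P-\theta t_k,\qquad\theta=\frac{1440\nu}Z .$$
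Then $|P_k-u|\le1/4$. In a barrier, (3) and Lemma 1 give
$$(P^+-P)/\eta\le6\nu-100\Phi+\gamma_i(q_k-\bar q)\le6\nu-98\Phi,$$
where now $q_j=(Z-v_0)t_j^3/Z$, so that $|q_j|\le\Phi$.

If $|y_k|\le1$, then $|y_k^+|\le2$, and (4) gives $t_k^+-t_k\ge Z\eta/240$. In this case $\theta(t_k^+-t_k)\ge6\nu\eta$. If $|y_k|>1$, then (6) and $\delta_k\ge0$ give $\theta(t_k^+-t_k)\ge-90\nu\eta$, while $98\Phi\ge49\ge96\nu$. In both cases, a worker of type $k$ does not increase $P_k$ in a barrier.

Let $E(p)=\int_{-\infty}^p\min\{1,(q-1)_+\}\,dq$, and put
$$S=\sum_iE\big(P_{k(i)}(x_i)\big),$$
where $k(i)$ is the type of worker $i$. The phase starts with $S=0$. As long as $S\le1/2$, all models have $u\le3$. Local updates then do not increase $S$: a step either starts in the barrier, or starts at $u<0$ and ends with $P_k\le1$.

It remains to bound the effect of mixing. The function $M=E\circ P$ is convex with a $3$-Lipschitz gradient, and Taylor's theorem gives
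$$0\le E(P_k)-\big(M-\theta Z\,\partial_{y_k}M\big)\le\theta^2/2.\tag{10}$$
Write $x_i'=\sum_jW_{ij}x_j$, $a_j=\nabla M(x_j)$ and $a_i'=\nabla M(x_i')$, and put $D=\sum_{i,j}W_{ij}\|a_j-a_i'\|^2$. Smooth convex functions satisfy
$$M(x_j)\ge M(x_i')+\langle a_i',x_j-x_i'\rangle+\tfrac16\|a_j-a_i'\|^2 .$$
Summing with weights $W_{ij}$ shows that mixing lowers $\sum_iM(x_i)$ by at least $D/6$.

Let $\tilde a_i=\sum_jW_{ij}a_j$. Jensen's inequality gives $\sum_i\|\tilde a_i-a_i'\|^2\le D$. Applying (9) to each coordinate gives
$$\alpha\sum_i\|\tilde a_i-a_i\|^2\le\sum_{i,j}W_{ij}\|a_j-\tilde a_i\|^2\le D .$$
Hence $\sum_i\|a_i'-a_i\|\le2\sqrt{ND/\alpha}$. By (10), mixing raises $S$ by at most
$$-D/6+2\theta Z\sqrt{ND/\alpha}+N\theta^2/2\le CN\nu^2/\alpha .$$
So $S\le1/2$ for $R$ rounds, which proves the claim.

*Case (b).* By case (a), we may assume that the unscaled rate satisfies $\eta>\epsilon/(L\zeta)$. We work on $\mathcal E$. If fewer than $1/(\eta L)$ local updates are made in total, then (4) gives $u\le1$, and (2) applies.

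Otherwise, order the updates by round and then by worker, and consider the last $\lceil1/(\eta L)\rceil$ of them. Each creates a coordinate of $z$ whose sum over the workers has magnitude $\eta\sigma$. Mixing preserves this sum, and each later update multiplies it by at least $1-\eta L/2$. Its final magnitude is therefore at least $\eta\sigma/2$, and
$$\|\nabla_zf(\bar x)\|^2\ge\frac{L^2}4\cdot\frac1{\eta L}\cdot\frac{\eta^2\sigma^2}{4N^2}\ge\frac{9\epsilon^2}2 .$$
Since $\Pr(\mathcal E)\ge1/2$, (1) fails. ∎

## IV. Algorithm Design

Theorem 2 suggests moving models between workers without averaging them. We let each model visit the workers in a random order and then in the reverse order, as in Strang splitting [10]. Many small local updates approximate a gradient flow, and for flows the reversal cancels the leading drift term. The auxiliary notation of Sec. III is not used in this section.

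### A. Algorithm Description

The algorithm runs in epochs. Its parameters are a flow time $a>0$ and the frequencies $\tau_k$.

> **Algorithm 1: One relay epoch.** All workers start with the same model $x$.
>
> 1. Choose distinct active workers $i_1,\dots,i_n$ and weights $\omega_1,\dots,\omega_n\in[0,2]$.
> 2. Place the active workers on a ring in uniformly random order.
> 3. For stages $j=1,\dots,2n$:
>    - Worker $i_k$ makes $\tau_k$ local updates with rate $\omega_ka/\tau_k$ (none if $\omega_k=0$).
>    - Each active model moves one place forward if $j<n$, and one place backward if $n<j<2n$.
> 4. Every worker takes the average $x^+$ of the $n$ active models.

In the *basic version*, $n=N$ and $\omega_k=1$. This version observes nothing about the objectives or the models.

It also needs only one peer per round. A shift of the ring is a product of two reflections, so it takes two rounds of disjoint swaps, with no local updates in the second. For any $N$, the exact average can be formed by at most $2\log_2N+2$ symmetric doubly stochastic matrices supported on matchings [15]. An epoch therefore takes $O(n)$ rounds.

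### B. Selecting Workers from Distances

When $N>2r+4$, the *reduced version* uses only $n=2r+4$ workers per epoch. It needs the distances $\|\nabla f_i(x)-\nabla f_j(x)\|$, which we take to be known exactly, as Sec. II-C permits. They idealize the consensus distances of [1]: they are the limits of $\|x_i-x_j\|/t$ after local gradient flows of duration $t\to0$ from $x$.

Let $d_i=\nabla f_i(x)-\nabla f(x)$. Consider the vectors $p\in[0,\frac1{r+2}]^N$ with
$$\sum_ip_i=1,\qquad\sum_ip_id_i=0,\qquad\sum_ip_i\|d_i\|^2=\frac1N\sum_i\|d_i\|^2 .$$
The distances determine the Gram matrix of the $d_i$, and hence this polytope. It contains the uniform vector and has at most $r+2$ independent equations. A vertex therefore has at most $r+2$ coordinates strictly between the bounds, and at most $r+2$ at the upper bound.

Take the support of a vertex, pad it to $n$ workers, and put $\omega_k=np_{i_k}\le2$. The functions $\phi_k=\omega_kf_{i_k}$ satisfy $\nabla\phi_k(x)-\nabla f(x)=\omega_kd_{i_k}+(\omega_k-1)\nabla f(x)$. Thus
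$$\frac1n\sum_k\nabla\phi_k(x)=\nabla f(x),\qquad\frac1n\sum_k\|\nabla\phi_k(x)-\nabla f(x)\|^2\le4\zeta^2+2\|\nabla f(x)\|^2.\tag{11}$$
Line 4 is now one round with a row-stochastic matrix, so an epoch again takes $O(n)$ rounds.

### C. Error of One Epoch

Write $|Y|_p=(\mathbb E\|Y\|^p)^{1/p}$. Let $\phi_1,\dots,\phi_n$ be $L$-smooth with $Q$-Lipschitz Hessians. Fix $x$, and write
$$\nabla\phi_k(x)=\bar g+g_k,\qquad\nabla^2\phi_k(x)=A+B_k,\qquad\sum_kg_k=0,\quad\sum_kB_k=0 .$$
Then $\|A\|\le L$ and $\|B_k\|\le2L$. Assume that $\frac1n\sum_k\|g_k\|^2\le\zeta^2$ and that $T=2na\le1/(4L)$. Let $\pi:\mathbb Z_n\to\{1,\dots,n\}$ be a uniformly random bijection.

**Lemma 2.** (i) For every $I\subseteq\mathbb Z_n$, $\big|\sum_{j\in I}g_{\pi(j)}\big|_4\le C\zeta\sqrt n$.

(ii) If $\Gamma_{jl}$ are deterministic vector-valued bilinear maps of norm at most one, then
$$\Big|\sum_{j,l}\Gamma_{jl}(B_{\pi(j)},g_{\pi(l)})\Big|_2\le CnL\zeta .$$

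*Proof.* (i) We use Hoeffding's comparison with independent sampling [16]. Draw indices independently until $|I|$ distinct values have appeared. Given the set of these values, each of the first $|I|$ draws is uniform on it. So the sum without replacement is a conditional expectation of the sum with replacement. By Jensen's inequality, its fourth moment is at most
$$n\,\mathbb E\|g_{\pi(0)}\|^4+3n^2\zeta^4\le4n^2\zeta^4,$$
where we used $\|g_k\|^2\le n\zeta^2$.

(ii) Expand the squared norm. Each term has four position indices and is linear in each of its four factors. Whichever indices coincide, its expectation has magnitude at most $4L^2\zeta^2$.

Suppose that some index occurs exactly once. Condition on the values of $\pi$ at the $q\le3$ other distinct indices. By centering, the conditional mean of that factor is $-1/(n-q)$ times the sum of its values at those indices, and $1/(n-q)\le4/n$. In each of the resulting terms, the number of indices that occur once has dropped by one or two.

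By induction, a term with $s$ such indices has expectation $O(n^{-s/2}L^2\zeta^2)$. There are $O(n^{2+s/2})$ such terms, so the total is $O(n^2L^2\zeta^2)$. ∎

For $m\in\mathbb Z_n$, let $k_m(t)$ run through
$$\pi(m),\ \pi(m+1),\ \dots,\ \pi(m+n-1),\ \pi(m+n-1),\ \dots,\ \pi(m),$$
spending time $a$ on each entry. Define the ideal displacement of model $m$ by $\dot u_m=-\nabla\phi_{k_m(t)}(x+u_m)$ and $u_m(0)=0$.

**Lemma 3.** We have $\frac1n\sum_mu_m(T)=-T(\bar g+e_0)$, where $\|e_0\|\le2LT(\|\bar g\|+\zeta)$ and
$$|e_0|_2\le C\kappa,\qquad\kappa=LT\|\bar g\|+na^2(Q\zeta^2+L^2\zeta).$$

*Proof.* The length of the path $u_m$ is at most $T(\|\bar g\|+\zeta)$ plus $LT$ times itself. Hence
$$\operatorname{length}(u_m)\le2T(\|\bar g\|+\zeta).\tag{12}$$
With smoothness, this gives the first bound.

For the second, drop the index $m$, and write $g(t)=g_{k_m(t)}$ and $B(t)=B_{k_m(t)}$. Let $S(t)=\int_0^tg$. Since $S(T/2)=0$ and the order is symmetric in time, $S(T-t)=-S(t)$, while $B(T-t)=B(t)$ almost everywhere. Therefore
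$$\int_0^TB(t)S(t)\,dt=0.\tag{13}$$

Smoothness gives $\|u(t)\|\le T\|\bar g\|+\|S(t)\|+L\int_0^T\|u\|$. Integrating in $t$ and substituting back yields
$$\|u(t)\|\le2T\|\bar g\|+Y(t),\qquad Y(t)=\|S(t)\|+\frac1T\int_0^T\|S\| .$$
By Lemma 2(i), $|Y(t)|_4\le Ca\zeta\sqrt n$. Now expand the gradient at $x$:
$$\dot u=-\bar g-g-(A+B)u-\varrho .$$
The remainder satisfies $\|\varrho\|\le\min\{2L\|u\|,\,Q\|u\|^2/2\}\le8LT\|\bar g\|+2QY^2$. So $|\varrho(t)|_2\le C\kappa$.

Split $u=v+w$, where $v(t)=-\int_0^te^{-(t-s)A}g(s)\,ds$. Then
$$w(t)=-\int_0^te^{-(t-s)A}\big(\bar g+Bv+Bw+\varrho\big)(s)\,ds .$$
The contribution of $Bv$ is a double sum as in Lemma 2(ii), with maps of norm $O(a^2)$. Its $|\cdot|_2$ norm is thus at most $Cna^2L\zeta$. The contribution of $Bw$ is at most $2LTe^{1/4}\sup_t|w(t)|_2\le\frac23\sup_t|w(t)|_2$. Hence
$$\sup_t|w(t)|_2\le C\big(T\|\bar g\|+na^2L\zeta+T\kappa\big)\le C\kappa/L .$$

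At each time, the $n$ models occupy all $n$ workers, so $\sum_mv_m(t)=0$. Together with (13), this gives
$$Te_0=\frac1n\sum_m\int_0^T\big[B(v+S)+(A+B)w+\varrho\big]\,dt .$$
The last two terms contribute at most $CT\kappa$. In the first,
$$v(t)+S(t)=\int_0^t\big(I-e^{-(t-s)A}\big)g(s)\,ds,\qquad\|I-e^{-(t-s)A}\|\le CLT .$$
Lemma 2(ii) bounds its contribution by $CLT\cdot na^2L\zeta\le CT\kappa$. ∎

**Lemma 4.** Replace each flow interval of $\phi_k$ by $\tau_k$ SGD steps of size $\eta_k=a/\tau_k$, with unbiased gradients of variance at most $\sigma^2$. Let $\bar\eta$ and $\eta_{\max}$ be the mean and the maximum of the $\eta_k$. Then
$$x^+=x-T(\bar g+e_0+e_1)-\Xi,$$
where $\mathbb E\Xi=0$, $|\Xi|_2^2\le\sigma^2T\bar\eta/n$, and
$$|e_1|_2\le CL\big(\sigma\sqrt{T\bar\eta}+\eta_{\max}(\|\bar g\|+\zeta)\big).$$

*Proof.* Condition on $\pi$ and fix a model $m$. Let $\tilde u$ be its linearly interpolated SGD displacement, and let $t_-$ be the last grid time not exceeding $t$. Then
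$$\tilde u(t)=-\int_0^t\nabla\phi_{k_m(s)}\big(x+\tilde u(s_-)\big)\,ds-\Xi_m(t),$$
where $\Xi_m(t)$ is a sum of martingale differences with $|\Xi_m(t)|_2^2\le2a\sigma^2\sum_k\eta_k=\sigma^2T\bar\eta$.

Put $U=\int_0^T|\tilde u(t_-)-u(t)|_2\,dt$. Smoothness gives $|\tilde u(t)-u(t)|_2\le LU+\sigma\sqrt{T\bar\eta}$. By (12), $\int_0^T\|u(t_-)-u(t)\|\,dt\le2T\eta_{\max}(\|\bar g\|+\zeta)$. Combining these bounds and using $LT\le1/4$, we get
$$U\le CT\big(\sigma\sqrt{T\bar\eta}+\eta_{\max}(\|\bar g\|+\zeta)\big).$$
Finally, $|\tilde u(T)-u(T)+\Xi_m(T)|_2\le LU$. Average over $m$ and set $\Xi=\frac1n\sum_m\Xi_m(T)$. Different models use independent samples, which gives the variance bound. ∎

### D. Number of Rounds

**Theorem 3.** Under Assumptions 1–4 with $Q<\infty$, let $n=N$ for the basic version and $n=2r+4$ for the reduced version. Choose
$$a=c\min\Big\{\frac1{nL},\sqrt{\frac\epsilon{n(Q\zeta^2+L^2\zeta)}}\Big\},\qquad T=2na,$$
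and any frequencies for which $\eta_k=a/\tau_k$ satisfies
$$\eta_{\max}\le\frac{c\epsilon}{L\zeta},\qquad\bar\eta\le\frac{c\epsilon^2}{L\sigma^2(1/n+LT)}.\tag{14}$$
Let $I=\lceil4\Delta/(T\epsilon^2)\rceil$, and run Algorithm 1 for a number of epochs drawn uniformly from $\{0,\dots,I-1\}$. Then (1) holds, and the number of rounds is
$$H=O\Big(\frac\Delta{a\epsilon^2}\Big)=O\Big(\frac{nL\Delta}{\epsilon^2}+\frac{\Delta\sqrt{n(Q\zeta^2+L^2\zeta)}}{\epsilon^{5/2}}\Big).\tag{15}$$

*Proof.* Condition on the model $x$ at the start of an epoch. Apply Lemmas 3 and 4 to $\phi_k=\omega_kf_{i_k}$, with constants $2L$, $2Q$ and $2\sigma$. In both versions (11) holds, so $\bar g=\nabla f(x)$.

If $\|\nabla f(x)\|\le\zeta$, the heterogeneity of the $\phi_k$ at $x$ is at most $3\zeta$, and we use the second bound of Lemma 3. Otherwise it is at most $3\|\nabla f(x)\|$, and the first bound gives $\|e_0\|\le CLT\|\nabla f(x)\|$. In both cases, for small enough $c$ and with $e=e_0+e_1$,
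$$LT\le\frac1{12},\qquad|e|_2^2\le\frac{\|\nabla f(x)\|^2+\epsilon^2}9,\qquad L|\Xi|_2^2\le\frac{T\epsilon^2}{12}.$$
By smoothness and $\|\bar g\||e|_2\le\|\bar g\|^2/4+|e|_2^2$,
$$\begin{aligned}
\mathbb Ef(x^+)&\le f(x)-T\|\bar g\|^2+T\|\bar g\||e|_2+\tfrac{3L}2\big(T^2\|\bar g\|^2+T^2|e|_2^2+|\Xi|_2^2\big)\\
&\le f(x)-\tfrac T2\|\nabla f(x)\|^2+\tfrac T4\epsilon^2 .
\end{aligned}$$
Summing over $I$ epochs bounds the mean of $\mathbb E\|\nabla f(x)\|^2$ over their starting points by $2\Delta/(TI)+\epsilon^2/2\le\epsilon^2$. At most $I-1\le4\Delta/(T\epsilon^2)$ epochs are run, and each takes $O(n)$ rounds. ∎

## V. Optimality and Comparison

### A. Baselines

We use two known bounds for the complete graph under Assumptions 1–3. Both use a tuned constant learning rate and stop at a random round. With $\tau=1$, training is mini-batch SGD, which attains (1) in $O(L\Delta/\epsilon^2+L\Delta\sigma^2/(N\epsilon^4))$ rounds [9]. With a common frequency $\tau$, FedAvg satisfies [6]–[8]
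$$\mathbb E\|\nabla f(\bar x)\|^2=O\Big(\frac{L\Delta}H+\sqrt{\frac{L\Delta\sigma^2}{N\tau H}}+\Big(\frac{L\Delta(\zeta+\sigma/\sqrt\tau)}H\Big)^{2/3}\Big).$$
For large enough $\tau$, it therefore attains (1) in $O(L\Delta/\epsilon^2+L\Delta\zeta/\epsilon^3)$ rounds.

### B. Optimal Number of Rounds

**Corollary 1 (Smooth objectives).** Under Assumptions 1–3, if $\zeta\ge C\epsilon$, $\sigma^2\ge CN\epsilon^2$ and $L\Delta\ge C\epsilon^2$, then
$$H^*=\Theta\Big(\min\Big\{\frac{L\Delta\zeta}{\epsilon^3},\ \frac{L\Delta\sigma^2}{N\epsilon^4}\Big\}\Big).$$

*Proof.* Theorem 1 with $n=2$ and $Q=\infty$ matches the better of the two baselines. ∎

**Corollary 2 (Lipschitz Hessians).** Under Assumptions 1–4, if $Q\zeta\ge L^2$, $\zeta\ge C\epsilon$, $L\Delta\ge C\zeta\epsilon$ and $\sigma^2\ge(r+1)^4N\zeta\epsilon$, then
$$H^*=\Theta\Big(\min\Big\{\frac{L\Delta\zeta}{\epsilon^3},\ \frac{\Delta\zeta\sqrt{rQ}}{\epsilon^{5/2}}\Big\}\Big),$$
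with absolute constants.

*Proof.* For the lower bound, take $n=\min\{r+1,\lfloor\zeta/(C_0\epsilon)\rfloor\}\ge2$ in Theorem 1. Then $\zeta_n=\zeta\ge C_0n\epsilon$. From $Q\ge L^2/\zeta$ we get $\Lambda_n\ge L\sqrt{n\epsilon/\zeta}$, so
$$\Delta\Lambda_n\ge C\epsilon\sqrt{n\epsilon\zeta}\ge C_0n\epsilon^2 .$$
The theorem therefore applies. If $n=r+1$, then $\Lambda_n\ge\min\{L,\sqrt{rQ\epsilon}\}$. Otherwise $n\epsilon\ge\zeta/(2C_0)$, and $\Lambda_n\ge cL$.

For the upper bound, use FedAvg if $rQ\epsilon\ge L^2$. Otherwise use Theorem 3 with $n=\min\{N,2r+4\}\le6r$. We have $L^2\zeta\le Q\zeta^2$ and $L\sqrt{r\epsilon}\le L^2/\sqrt Q\le\zeta\sqrt Q$. So both terms of (15) are $O(\Delta\zeta\sqrt{rQ}/\epsilon^{5/2})$. ∎

### C. Effect of Network Topology

**Corollary 3.** Under Assumptions 1–4, fix $N\ge2$, $\alpha\in(0,1]$ and positive finite $L,\Delta,\sigma,\zeta,Q$ with $Q\zeta\ge L^2$. Let $\epsilon\to0$, and consider coordinators that use a single learning rate.

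1. With all links available but only $\alpha$-averaging matrices, the optimal number of rounds is $\Theta(\epsilon^{-3})$.
2. With symmetric matrices supported on matchings of any fixed connected graph, it is $\Theta(\epsilon^{-5/2})$.

*Proof.* Part 1 follows from Theorem 2(b) and FedAvg. The lower bound in part 2 follows from Theorem 1.

For the upper bound in part 2, run the basic version with equal frequencies. To simulate an exchange between two distant workers, swap one model along a path until the two are adjacent, perform the exchange, and undo the swaps. This takes at most $2N$ rounds, with no local updates in between. Each original round thus costs at most $N^2$ rounds. ∎

**Remark 2.** At high accuracy, a path that swaps models needs polynomially fewer rounds than a parameter server that averages them. In the setting of Corollary 3, Theorem 2 with $\alpha$ a large multiple of $\sqrt\epsilon$ shows that something close to a swap is necessary. A coordinator that attains $O(\epsilon^{-5/2})$ rounds with symmetric matrices must sometimes use one with an eigenvalue within $O(\sqrt\epsilon)$ of $-1$.

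### D. Effect of System Heterogeneity

Suppose that a local update takes time $\mu_i$ at worker $i$, and that a pairwise exchange takes at most $\beta$. Let $\bar\mu$ and $\mu_{\max}$ be the mean and the maximum of the $\mu_i$.

**Corollary 4.** In the setting of Theorem 3, let $\epsilon$ be small enough that $LT\le1/N$. The basic version can attain (1) in time
$$O\Big(\bar\mu\,\frac{L\Delta\sigma^2}{N\epsilon^4}+\mu_{\max}\frac{L\Delta\zeta}{\epsilon^3}+(\mu_{\max}+\beta)H\Big),$$
with $H$ as in (15). In each stage, worker $i$ waits less than $\mu_i$ for the others to finish computing.

*Proof.* Give each stage the computing time
$$t=\mu_{\max}+Ca\Big(\frac{\mu_{\max}L\zeta}\epsilon+\frac{\bar\mu L\sigma^2}{N\epsilon^2}\Big),$$
and set $\tau_i=\lfloor t/\mu_i\rfloor$. Then $\eta_i\le2a\mu_i/t$, so (14) holds. Multiply $t+\beta$ by the $O(\Delta/(a\epsilon^2))$ rounds. ∎

The leading term has linear speedup and depends on the mean computing time rather than the largest.

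## VI. Related Work

**Adaptive configuration.** Wang *et al.* [4] adapt the updating frequency, MATCHA [5] samples the topology, and Liao *et al.* [1] control the two together. Verma *et al.* [24] analyze gossip between the workers that disagree most. D-Cliques [23] forms groups whose data represent the whole population, an idea related to Sec. IV-B. Koloskova *et al.* [6] give general upper bounds for local updates with changing topologies, and Takezawa *et al.* [26] refine the dependence of decentralized SGD on the spectrum. These works study particular rules, whereas our lower bounds cover every coordinator.

**Lower bounds.** Known lower bounds on the drift of local or decentralized SGD concern prescribed schedules on convex problems [6], [7], [17]–[19]. Tyurin and Richtárik [20] bound the time of general zero-respecting methods, for which $O(\epsilon^{-2})$ aggregations suffice. Drori and Shamir [21] use noise in fresh orthogonal directions against single-machine SGD, and we borrow that device. To our knowledge, no earlier bound on drift covers adaptive frequencies, learning rates and mixing matrices together. The exponent $5/2$ is analogous to the order-two barrier for splitting methods with positive coefficients [22]. That barrier concerns fixed approximation formulas and does not constrain a coordinator with feedback.

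**Passing models between workers.** Kamp *et al.* [13] interleave model permutations with averaging. Li and Lyu [8] analyze sequential training, and their heterogeneity term still costs order $\epsilon^{-3}$ rounds. The reversed order is due to Strang [10]. Rajput *et al.* [11] applied it to SGD on quadratics. The closest work to our upper bound is by Shaw and Whalley [12]. They explain why reversal alone does not help plain SGD beyond quadratics, and they use momentum to obtain second-order bias on strongly convex problems. In Algorithm 1, many local updates take the place of momentum. Equalizing $\eta_i\tau_i$ across workers follows the normalization idea of FedNova [14]. Control variates [7] and extrapolation [25] reduce drift by changing the training rule.

## VII. Conclusion

We determined, up to constants and in the ranges of Corollaries 1 and 2, the optimal number of rounds for adaptively configured local SGD. Under smoothness alone, adaptation gives no worst-case gain beyond a constant. With Lipschitz Hessians, configuration lowers the exponent of $1/\epsilon$ from $3$ to $5/2$ and no further, so reaching $O(\epsilon^{-2})$ rounds requires a different training rule.

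We have not optimized the noise threshold in Corollary 2 or the factor $1/N$ in Theorem 2. Whether Theorem 2 holds for large, varying learning rates remains open.
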